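# A computational Chernoff–Hellinger threshold for the node-attributed Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With a fixed number of communities, the Chernoff–Hellinger divergence describes how network information and node attributes combine to make exact recovery possible. With many communities, the main obstacle is believed to be computational, and the way attributes remove it has not been characterised. This work gives a closed-form criterion for the assortative planted partition model with arbitrary attribute distributions and any number of communities of any sizes. Like the Chernoff–Hellinger divergence, the criterion $J$ optimises the sum of a network term and an attribute term over the order of a Rényi divergence. The order now ranges over $[1,2]$ instead of $(0,1)$.

When $J\le-\varepsilon\log n$, polynomials of degree $n^{\varepsilon/5}$ gain asymptotically nothing from the network on some group of communities. When $J\ge\varepsilon\log n$, a polynomial-time algorithm recovers every community exactly. If all communities have expected size at least $\sqrt n$, then $J\ge 100\log\log n$ suffices. The criterion extends to weighted networks under a smoothness condition. The Kesten–Stigum threshold and the recently discovered threshold for more than $\sqrt n$ communities are special cases. The criterion also gives the critical fraction of revealed labels throughout the hard phase, up to polylogarithmic factors in the signal strength.

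## 1 Introduction

Many networks come with data on their nodes, and a clustering method should use this data together with the edges. The basic question is how much of one source can replace the other.

Dreveton, Fernandes and Figueiredo [10] answered this question for exact recovery in a Stochastic Block Model (SBM) with a fixed number $K$ of blocks. They add the Rényi divergences of order $t$ contributed by the edges and by the attributes, and optimise over $t\in(0,1)$. Under a concavity assumption, the resulting Chernoff–Hellinger divergence gives the information-theoretic threshold. They also propose an iterative algorithm, which approaches this threshold in simulations.

Large networks, however, often have many communities. When $K$ grows, there is a wide range of parameters in which the network determines the blocks but no known efficient algorithm finds them [7, 8]. In this range the Chernoff–Hellinger condition holds with no attributes at all, so it cannot say which attributes an algorithm needs.

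This work determines how the two sources are exchanged when computation is limited. Consider the simplest case: $K\le\sqrt n$ equally likely blocks, edge probability $p$ inside blocks and $q<p$ across them, and attribute laws $h_1,\dots,h_K$ that are symmetric across blocks, with average $\bar h$. Put $d=nq$ and $\theta=(p-q)/(Kq)$. Up to an additive constant, the criterion is

$$
J=\min_{1\le t\le2}\Big\{\log(d\theta^t)+(t-1)\,\mathrm D_t(h_1\|\bar h)\Big\},
$$

and the transition occurs at $J=0$. Without attributes, the endpoint $t=2$ gives the Kesten–Stigum ratio $d\theta^2$. The endpoint $t=1$ gives $d\theta$, the excess number of neighbours that a node has in its own block. Attributes make all the intermediate orders relevant. For instance, revealing a fraction $K^{-\beta}$ of the labels moves the threshold to $d\theta^{1+\beta}\approx1$.

The general result needs no symmetry or regularity of the attributes and no bound on $K$. Hardness is proved for low-degree polynomials. This is the standard form of evidence for block models, and it is not a lower bound against all algorithms. The matching algorithm combines long, imprecise lists of nodes with short, precise ones, in the order prescribed by Euclid's algorithm.

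Section 2 reviews earlier work. Section 3 defines the model and states the results. Section 4 describes the algorithm, and Section 5 concludes. The remaining proofs are in the appendices.

**Notations.** We write $[K]=\{1,\dots,K\}$. The Rényi divergence of order $t$ is defined by $(t-1)\mathrm D_t(f\|g)=\log\int f^tg^{1-t}$, and this product is $0$ at $t=1$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^2n}$ for some constant $c>0$ and all large $n$.

## 2 Related work

### 2.1 Exact recovery with node attributes

The Chernoff–Hellinger divergence was introduced in [1] and extended to edge weights and attributes in [10]. Efficient algorithms reach the information-theoretic threshold in several attributed models [3, 5, 12]. These thresholds concern settings with no computational gap.

Two earlier works study the computational value of side information through belief propagation. Kanade, Mossel and Schramm [14] show that, with sufficiently many blocks, a small fraction of revealed labels helps below the Kesten–Stigum threshold. For a single hidden community with $p/q$ bounded, Saad and Nosratinia [16] find that side information multiplies the signal-to-noise ratio by $1+\chi^2$, where $\chi^2$ is the divergence of the side information. This corresponds to the endpoint $t=2$ of our criterion.

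### 2.2 Computational thresholds with many communities

The Kesten–Stigum threshold was predicted to be the computational one in [9]. The gap for exact recovery with growing $K$ was studied in [7]. Chin, Mossel, Sohn and Wein [8] proved low-degree hardness below the Kesten–Stigum threshold for $K\ll\sqrt n$ and proposed a different threshold for $K\gg\sqrt n$. The latter was established, up to lower-order factors, by Carpentier, Giraud and Verzelen [6]. These are the results closest to ours, and none of them has attributes. Sharp low-degree bounds are also known for rank-one Gaussian matrices with a fixed prior [11, 15]. They do not cover sparse networks or growing $K$.

Our lower bound uses the estimation framework and triangular inversion of Schramm and Wein [17], and the expansion under the planted law of Sohn and Wein [18]. The additional step is to evaluate each subgraph under the posterior law given its own edges. The resulting bound telescopes, and each block can use its own Rényi order.

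Our algorithm borrows guessed nodes and repeated neighbourhood intersections from the densest subgraph algorithm of Bhaskara et al. [4]. It borrows the successive removal of recovered clusters from Ailon, Chen and Xu [2].

## 3 Model and efficient exact recovery in node-attributed SBM

### 3.1 Model definition

The labels $z_1,\dots,z_n\in[K]$ are independent, with $\mathbb P(z_i=a)=\pi_a>0$. Given the labels, all attributes and interactions are independent. The attribute $Y_i\in\mathcal Y$ has density $h_{z_i}$. The interaction $X_{ij}=X_{ji}$ has law $f_{\rm in}$ if $z_i=z_j$ and $f_{\rm out}$ otherwise, where

$$
f_{\rm out}=(1-q)\delta_0+q\,g_0,\qquad f_{\rm in}=(1-p)\delta_0+q\,g_0+\Delta\,g_1. \tag{1}
$$

Here $0<q<p\le1/2$ and $\Delta=p-q$. The value $0$ means that there is no edge, and $g_1\ll g_0$ are laws of non-zero weights. Thus every pair may receive a background edge, and pairs in the same block may instead receive a signal edge. The network is *binary* if $g_0=g_1=\delta_1$.

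All parameters may depend on $n$ and are known. Algorithms can evaluate the densities, and quantities that depend only on the model are treated as precomputed. *Exact recovery* means returning the partition of $[n]$ into blocks.

An estimator $F(X,Y)$ has *degree at most $D$* if it is a finite sum of square-integrable terms, each depending on $Y$ and on at most $D$ interactions. This is the coordinate degree of [13], applied to $X$ only. For a binary network, $F$ is a polynomial of degree at most $D$ in the adjacency matrix, whose coefficients are arbitrary functions of all the attributes.

### 3.2 Computational threshold in node-attributed SBM

For $a\in B\subseteq[K]$, put $\omega_a=n\pi_ah_a$ and $\omega_B=\sum_{b\in B}\omega_b$. For $t\in[1,2]$, define the network and attribute terms

$$
\kappa_t=\Delta^tq^{1-t}e^{(t-1)\mathrm D_t(g_1\|g_0)},\qquad M_t(a,B)=\int\omega_a^t\,\omega_B^{1-t}.
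$$

Equivalently, $M_t(a,B)=n\pi_a(\pi_a/\pi_B)^{t-1}e^{(t-1)\mathrm D_t(h_a\|h_B)}$. Here $\pi_B=\sum_{b\in B}\pi_b$, and $h_B$ is the attribute law of a node whose label lies in $B$.

The ease of extracting block $a$ from the blocks in $B$ is measured by

$$
J(a,B)=\min_{1\le t\le2}\Big\{\log\kappa_t+\log\big(1+M_t(a,B)\big)\Big\}. \tag{2}
$$

A recovered block can be deleted, which helps with the others. The relevant quantity is therefore the easiest block in the hardest group:

$$
J=\min_{\emptyset\ne B\subseteq[K]}\ \max_{a\in B}\ J(a,B). \tag{3}
$$

To state hardness, we consider the modest task of deciding whether two nodes share a block. Let

$$
\mathrm{err}_B(F)=\mathbb E\Big[\big(F-1(z_1=z_2)\big)^2\,1(z_1,z_2\in B)\Big],
$$

and let $V_B$ be the smallest value of $\mathrm{err}_B$ over estimators that use only the attributes.

**Theorem 1.** *Consider model (1) with arbitrary $K$, $\pi$ and $h_1,\dots,h_K$.*

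*(i) Let $B$ attain the minimum in (3). For every $D\ge1$, every estimator $F$ of degree at most $D$ satisfies*

$$
\mathrm{err}_B(F)\ \ge\ \big(1-36D^4e^{J}\big)\,V_B .
$$

*If moreover $n\pi_a\kappa_t\ge1$ for all $a\in[K]$ and $t\in[1,2]$, then $V_B\ge(1-e^J)\,\mathrm{err}_B(0)$.*

*(ii) Suppose that the network is binary, $\log(p/q)=O(\log n)$, and $J\ge100\log\log n$. Then Algorithm 1 achieves exact recovery w.o.p., in time $n^{O(1+(\log n)/J)}$. If $\min_a\pi_a\ge n^{-1/2}$, the running time is $n^{O(1)}$.*

The extra condition in (i) excludes only networks that are too weak to be of use on their own. For binary networks it says, up to a factor two, that $n\pi_a\Delta^2/p\ge1$. Under this condition, if $J\le-\varepsilon\log n$, then estimators of degree $n^{\varepsilon/5}$ do asymptotically no better on $B$ than always answering "different blocks". For blocks of equal size, exhaustive search already achieves exact recovery once $n\Delta^2/(Kp)$ exceeds a large multiple of $\log n$ [7].

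Part (i) covers weighted networks. The matching algorithm for them requires a smoothness condition on the weights, similar in spirit to the concavity assumption of [10]. The attributes remain arbitrary.

**Theorem 2.** *Suppose that $\log\kappa_t/\log n$ converges pointwise on $[1,2]$ to a continuously differentiable function. If $\liminf J/\log n>0$, then a polynomial-time algorithm achieves exact recovery w.o.p.*

The interval $[1,2]$ arises as follows. In the proof of (i), a subgraph whose edges carry a likelihood ratio $y$ in favour of a block contributes at most $y^2/(1+y)$. This is quadratic for weak evidence and linear for strong evidence, and it is at most $y^t$ for every $t\in[1,2]$. Powers of $y$ factor over edges and nodes, which produces (2).

Such a Chernoff-type bound would normally be tight only under a concavity assumption. Here the algorithm can multiply weak and strong evidence together along the edges of the network. This is why (ii) needs no assumption on the attributes.

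In the examples, the blocks are equally likely and $B=[K]$ attains the minimum in (3). We write $d=nq$ and $\theta=\Delta/(Kq)$.

**Example 1 (Binary SBM with no attributes).** Let $1/K\le\theta\le1$. We have $e^J=\min_t d\theta^t(1+K^t/n)$, so

$$
J=\log(d\theta^2)+O(1)\quad\text{if }K\le\sqrt n,\qquad J=\log(d\theta^{1/\chi})+O(1)\quad\text{if }K=n^\chi,\ \tfrac12<\chi<1 .
$$

These are the Kesten–Stigum threshold and the threshold of [6, 8].

**Example 2 (Semi-supervised clustering).** In Example 1, reveal each label independently with probability $\eta=K^{-\beta}$, where $0<\beta\le1$ and $K/n\le\eta\le1/2$. Then $M_t=(n/K)\big(\eta+(1-\eta)K^{1-t}\big)$, and

$$
J=\log\min_t d\theta^t\big(1+K^{t-1-\beta}\big)+O(1)=\log\big(d\theta^{1+\beta}\big)+O(1).
$$

In the hard phase of Example 1, with $d\theta>1$, the critical exponent is therefore

$$
\beta_c=\frac{\log(d\theta)}{\log(1/\theta)} .
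$$

For $K=n^{1/2}$, $d=n^{0.3}$ and $\theta=n^{-0.2}$, the transition is at $\eta=n^{-1/4}$. At that point a typical node has no labelled neighbour in its own block. By contrast, revealed labels move the information-theoretic threshold of [10] only when almost all of them are revealed.

**Example 3 (Gaussian weights and attributes).** Let $K=n^\chi$ with $0<\chi\le1/2$, and let $d=K^\alpha$ and $\theta=K^{-b}$. Take $g_0=\mathcal N(0,1)$, $g_1=\mathcal N(\sqrt{u_1\log K},1)$ and $h_a=\mathcal N(\sqrt{u_2\log K}\,e_a,I_K)$, with $u_2<2/3$.

For such $u_2$, replacing $\bar h$ by $\mathcal N(0,I_K)$ changes $\int h_a^t\bar h^{1-t}$ by a bounded factor. With $u=u_1+u_2$, we obtain

$$
\frac J{\log K}\ \longrightarrow\ \min_{1\le t\le2}\Big\{\alpha-bt+\frac u2\,t(t-1)\Big\}.
$$

For $0<u/2\le b\le3u/2$, the threshold is $\alpha=(b+u/2)^2/(2u)$. The signal-to-noise ratios of one edge weight and of one attribute are exchanged one for one.

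## 4 Sieve clustering of node-attributed networks

In this section the assumptions of Theorem 1(ii) hold. We put

$$
r=\Delta/q,\qquad \Lambda=(\log n)^{10},\qquad H=e^{J/2}\ge\Lambda^5,\qquad L=\Big\lceil\frac{4\log(np/q)}{J}\Big\rceil=o(\log n).
$$

Each node is assigned independently and uniformly to one of $L+2$ *pools*. The pools $P_1,\dots,P_L$ are the working pools, and $R,R'$ are kept in reserve.

### 4.1 Lists and their potential

Fix a block $C\subseteq[n]$. A *list of type $(k,N)$* for $C$, with $k\ge1$, is a subset $S$ of one working pool such that $|S\cap C|\ge k$ and $|S|\le N$. The *mass*, *level* and *potential* of a type are

$$
u=\Delta k,\qquad \lambda=\frac{rk}N,\qquad \Psi_t=u\lambda^{t-1}=\kappa_t\,k\,(k/N)^{t-1}.
$$

A type is *weak* if $\lambda\le1$ and *strong* otherwise. It is *decisive* if $\min(\Psi_1,\Psi_2)\ge\Lambda$.

A block $C'$ is *heavy* for $(S,N)$ if

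$$
\Delta\,|S\cap C'|\ \ge\ \max\big(\Lambda,\sqrt{\Lambda qN}\big).
$$

Since $\Psi_1=u$ and $\Psi_2=u^2/(qN)$, the block $C$ is heavy in any list of decisive type. Heavy blocks can be found by power iteration, as the next lemma states. It is proved in Appendix B.

**Lemma 1.** *There is a polynomial-time procedure $\mathrm{Heavy}(S,N)$ with the following property. Let $S\subseteq P_j$ and $|S|\le N$. Suppose that, given the labels, attributes and pools, $(S,N)$ is independent of the edges inside $P_j$ and of the edges meeting $R\cup R'$. Then w.o.p. the procedure returns exactly the heavy blocks, each as a complete subset of $[n]$.*

### 4.2 Multiplying two lists

Let $S$ and $S'$ be lists of types $(k,N)$ and $(k',N')$ in different working pools. The operation $\mathrm{Sieve}(S,S')$ first deletes from $S$ the blocks returned by $\mathrm{Heavy}(S,N)$. It then keeps the nodes of $S$ that have a neighbour in $S'$. The *product type* is

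$$
k''=\frac{ku'}{4\Lambda},\qquad N''=4qNN' .
$$

Its mass, level and potential satisfy

$$
u''=\frac{uu'}{4\Lambda},\qquad \lambda''=\frac{\lambda\lambda'}{16\Lambda},\qquad \Psi''_t\ge\frac{\Psi_t\Psi'_t}{64\Lambda^2}. \tag{4}
$$

**Lemma 2.** *Let $S$ have a weak type with $\Psi_t\ge H$ for some $t\in[1,2]$, and let $S'$ have a strong type that is not decisive. Suppose that both lists were chosen without using the edges between their two pools, and that exactly the heavy blocks are deleted. If $C$ is not heavy for $(S,N)$, then w.o.p. the output is a list of the product type for $C$.*

*Proof.* Since $\lambda\le1$, we have $qN=u/\lambda\ge u\ge\Psi_t\ge H$. Every block $C'$ that survives the deletion therefore satisfies $\Delta|S\cap C'|\le qN$.

It follows that each node of $S'$ has at most $2qN$ expected neighbours among the survivors. By Chernoff's bound, w.o.p. there are at most $4qNN'$ edges between the two sets. This bounds the size of the output.

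Since $S'$ is strong and not decisive, $u'<\Lambda$. The nodes of $S\cap C$ are kept independently, each with probability at least $1-e^{-pk'}\ge u'/(2\Lambda)$. The expected number kept is at least

$$
\frac{ku'}{2\Lambda}=\frac{uk'}{2\Lambda}\ge\frac H{2\Lambda}.
$$

By Chernoff's bound, w.o.p. at least $ku'/(4\Lambda)\ge1$ of them are kept. ∎

Given one weak and one strong type, we repeat the following step until a decisive type appears. Form the product type. If it is weak, it replaces the weak type, and otherwise it replaces the strong one. Up to the factor $16\Lambda$, this is Euclid's subtractive algorithm applied to $\log(1/\lambda)$ and $\log\lambda'$.

The final type is an iterated product of the two initial types. We call the binary tree of this expression their *Euclid tree*.

For instance, take the numerical case of Example 2 with $\eta=n^{-0.24}$. The list of all nodes has $(\log_nu,\log_n\lambda)\approx(0.1,-0.2)$. The revealed members of $C$ give $(-0.14,0.3)$. The successive products are $(-0.04,0.1)$, $(0.06,-0.1)$ and $(0.02,0)$, and the last one is decisive.

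### 4.3 Clustering by repeated sieving

We order the blocks greedily. Let $B_1=[K]$, let $a_j$ maximise $J(a,B_j)$ over $a\in B_j$, and let $B_{j+1}=B_j\setminus\{a_j\}$. Then $J(a_j,B_j)\ge J$ for every $j$. The *filters* are the whole space $\mathcal Y$ and the sets

$$
U_{j,i}=\{y:\ \omega_{a_j}(y)\ge2^{-i}\omega_{B_j}(y)\},\qquad j\in[K],\quad 0\le i\le\lceil\log_2n\rceil .
$$

Let $V$ be the set of nodes not yet clustered, and let $C\subseteq V$ be a block. For a filter $U$, let $k(U)$ and $N(U)$ count the nodes of $C$ and of $V$ whose attribute lies in $U$. The *basic types* of $C$ in $V$ are the following.

- For each filter with $k(U)\ge\Lambda$, the type $(k(U)/\Lambda,N(U))$. Its list in a pool $P$ is $\{v\in V\cap P:Y_v\in U\}$.
- The *seed type* $(1,1)$. Its list is a single guessed node of $C$. This type is omitted when $\min_a\pi_a\ge n^{-1/2}$.

The block $C$ is *ripe in $V$* if, for every $t\in[1,2]$, some basic type has $\Psi_t\ge H$. Ripeness can be checked once $C$ is known, because $\log\Psi_t$ is affine in $t$. Before $C$ is known, the algorithm tries every value of $k(U)$, and we call the resulting types *candidates*.

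> **Algorithm 1: Sieve clustering for node-attributed SBM.**
>
> Draw the pools and set $V=[n]$. Repeat the following round until it outputs nothing.
>
> 1. For every candidate type given by a filter, call Heavy on its list in $P_1$.
> 2. For every pair of candidate types, one weak and one strong, whose Euclid tree has at most $L$ leaves, assign distinct working pools to the leaves. For every choice of seeds in $V$, evaluate the tree using Sieve and call Heavy at the root. Abandon the evaluation if a list exceeds its bound $N$.
> 3. Among the blocks returned by any call to Heavy in this round, output those that are ripe in $V$, and delete them from $V$.

Step 3 deletes only ripe blocks, even if others were found. As a result, the successive sets $V$ will be determined by the labels and attributes alone, and the same edges can be reused in every round.

## 5 Conclusion

This work identifies a computational counterpart of the Chernoff–Hellinger divergence for node-attributed networks. It proves a low-degree lower bound on one side of the threshold and gives an exact recovery algorithm on the other, for arbitrary attributes and any number of blocks.

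The threshold in $e^J$ is located up to polylogarithmic factors for binary networks with $\min_a\pi_a\ge n^{-1/2}$, and up to factors $n^{\varepsilon}$ in the other cases covered. Sharp constants, block-dependent interaction laws and unknown parameters are not addressed.

## A Establishing the low-degree lower bound

This appendix proves Theorem 1(i). Section A.1 bounds the second moment of an estimator from below. Section A.2 expresses its correlation with the target as a sum over chains of subgraphs. Section A.3 bounds one step of a chain, and Section A.4 sums the chains.

**Notations.** Put $\zeta=e^J$. For each $a\in B$, choose $t_a\in[1,2]$ such that

$$
\kappa_{t_a}\big(1+M_{t_a}(a,B)\big)\le\zeta. \tag{5}
$$

We reveal all attributes and all labels that lie outside $B$. Let $\bar{\mathbb E}$ denote expectation given this *revealed data*. Under $\bar{\mathbb E}$ the labels are independent, and node $i$ has label $a\in B$ with probability

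$$
\rho_i(a)=1(z_i\in B)\,\frac{\omega_a(Y_i)}{\omega_B(Y_i)} .
$$

The revealed data of different nodes are independent, and

$$
\mathbb E\,\rho_i(a)^t=M_t(a,B)/n. \tag{6}
$$

For a pair $e=\{i,j\}$, let $\sigma_e=1(z_i=z_j)$. Put $\xi=\sigma_{12}-\bar{\mathbb E}\sigma_{12}$. Then $\xi=0$ unless $z_1,z_2\in B$, and $\mathbb E\xi^2=V_B$.

Let $Q=qg_0$ and $r(x)=(\Delta/q)\,(dg_1/dg_0)(x)$, so that $\int r^t\,dQ=\kappa_t$. Given $z$, the law of $X_e$ is

$$
f_{\rm out}+\sigma_e\int r(x)\,(\delta_x-\delta_0)\,Q(dx). \tag{7}
$$

A *marked graph* $\alpha$ is a set of $|\alpha|$ pairs $e$, each carrying a non-zero weight $x_e$. The symbol $\int d\alpha$ sums over sets of at most $D$ pairs and integrates each weight against $Q$. We define

$$
w_\alpha=\prod_{e\in\alpha}r(x_e)\sigma_e,\qquad W_\alpha=\prod_{e\in\alpha}\big(1+r(x_e)\sigma_e\big),\qquad Z_\alpha=\bar{\mathbb E}W_\alpha,\qquad \bar{\mathbb E}_\alpha[\,\cdot\,]=\frac{\bar{\mathbb E}[W_\alpha\,\cdot\,]}{Z_\alpha}.
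$$

Thus $\bar{\mathbb E}_\alpha$ is the posterior expectation after observing the edges of $\alpha$ and no other interaction.

### A.1 Second moment of an estimator

By truncation, we may assume that the terms of $F$ are bounded. Let $\nabla_\alpha F$ be obtained by applying, for each $e\in\alpha$, the difference operator $F\mapsto F|_{X_e=x_e}-F|_{X_e=0}$. It vanishes when $|\alpha|>D$.

Put $F_\alpha=\bar{\mathbb E}[\nabla_\alpha F\mid z]$. Let $\hat F(\alpha)$ be the mean of $\nabla_\alpha F$ when all interactions are independent with law $f_{\rm out}$. Expanding the product of the laws (7) gives

$$
F_\alpha=\int_{\beta\cap\alpha=\emptyset}w_\beta\,\hat F(\alpha\cup\beta)\,d\beta, \tag{8}
$$

where $\beta$ ranges over marked graphs that share no pair with $\alpha$.

**Lemma 3.** *We have $\displaystyle\bar{\mathbb E}F^2\ge\int2^{-|\alpha|}Z_\alpha\,(\bar{\mathbb E}_\alpha F_\alpha)^2\,d\alpha$.*

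*Proof.* Condition on $z$ and consider a function $\varphi$ of a single interaction $X_e$. Let $X'_e$ be an independent copy of $X_e$. Since $X_e=0$ with probability at least $1/2$,

$$
\operatorname{Var}\varphi=\tfrac12\,\mathbb E\big(\varphi(X_e)-\varphi(X'_e)\big)^2\ge\tfrac12\int\big(\varphi(x)-\varphi(0)\big)^2\big(1+r(x)\sigma_e\big)\,Q(dx).
$$

Hence $\varphi\mapsto\big(\mathbb E\varphi,\ 2^{-1/2}(\varphi(\cdot)-\varphi(0))\big)$ is a contraction from $L^2$ of the law of $X_e$ to $\mathbb R\oplus L^2((1+r\sigma_e)Q)$.

The tensor product of these maps over all pairs is again a contraction, so

$$
\bar{\mathbb E}[F^2\mid z]\ge\int2^{-|\alpha|}W_\alpha F_\alpha^2\,d\alpha .
$$

We average over $z$ and use $\bar{\mathbb E}[W_\alpha F_\alpha^2]=Z_\alpha\bar{\mathbb E}_\alpha F_\alpha^2\ge Z_\alpha(\bar{\mathbb E}_\alpha F_\alpha)^2$. ∎

### A.2 Expansion over chains

Define $c(\gamma)$ by induction on $|\gamma|$ through

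$$
\sum_{\alpha\subseteq\gamma}c(\alpha)\,\bar{\mathbb E}_\alpha w_{\gamma\setminus\alpha}=\bar{\mathbb E}[\xi w_\gamma]. \tag{9}
$$

In particular $c(\emptyset)=0$. For fixed $|\gamma|$, the value $|c(\gamma)|$ is at most a constant times $\prod_{e\in\gamma}r(x_e)$, so the integrals below converge absolutely. By (8) and (9),

$$
\bar{\mathbb E}[\xi F]=\int\bar{\mathbb E}[\xi w_\gamma]\,\hat F(\gamma)\,d\gamma=\int c(\alpha)\,\bar{\mathbb E}_\alpha F_\alpha\,d\alpha .
$$

The Cauchy–Schwarz inequality and Lemma 3 then give

$$
\big(\bar{\mathbb E}[\xi F]\big)^2\le\Gamma\,\bar{\mathbb E}F^2,\qquad\text{where}\quad \Gamma=\int2^{|\gamma|}\,\frac{c(\gamma)^2}{Z_\gamma}\,d\gamma . \tag{10}
$$

Call $\gamma$ *rooted* if each of its connected components contains node 1 or node 2.

**Lemma 4.** *If $\gamma$ is not rooted, then $c(\gamma)=0$.*

*Proof.* We use induction on $|\gamma|$. Write $\gamma=\gamma'\cup\gamma''$, where $\gamma'$ consists of the components meeting $\{1,2\}$ and $\gamma''\ne\emptyset$ is the rest.

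By the induction hypothesis, a proper subgraph $\alpha$ with $c(\alpha)\ne0$ is rooted, and so is contained in $\gamma'$. The labels of the nodes of $\gamma''$ are independent of all other labels. Hence (9) gives

$$
c(\gamma)=\Big(\bar{\mathbb E}[\xi w_{\gamma'}]-\sum_{\alpha\subseteq\gamma'}c(\alpha)\,\bar{\mathbb E}_\alpha w_{\gamma'\setminus\alpha}\Big)\,\bar{\mathbb E}w_{\gamma''}.
$$

The bracket vanishes by (9) applied to $\gamma'$. ∎

A *chain* ending at $\gamma$ is a sequence $\emptyset=\alpha_0\subsetneq\alpha_1\subsetneq\dots\subsetneq\alpha_l=\gamma$ of rooted graphs. Put $\beta_i=\alpha_{i+1}\setminus\alpha_i$, and let $\varphi_0=\xi$ and $\varphi_i=1$ for $i\ge1$. Unfolding (9) with Lemma 4 yields

$$
c(\gamma)=\sum_{\text{chains}}(-1)^{l-1}\prod_{i=0}^{l-1}\bar{\mathbb E}_{\alpha_i}[\varphi_iw_{\beta_i}].
$$

At most $D^{|\gamma|}$ chains end at $\gamma$. Along each of them the normalising constants telescope: $Z_\gamma=\prod_i\bar{\mathbb E}_{\alpha_i}W_{\beta_i}$. Therefore

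$$
\frac{c(\gamma)^2}{Z_\gamma}\le D^{|\gamma|}\sum_{\text{chains}}\ \prod_{i=0}^{l-1}\frac{\big(\bar{\mathbb E}_{\alpha_i}[\varphi_iw_{\beta_i}]\big)^2}{\bar{\mathbb E}_{\alpha_i}W_{\beta_i}} . \tag{11}
$$

### A.3 One step of a chain

Let $\alpha$ and $\alpha\cup\beta$ be rooted, with $\beta$ disjoint from $\alpha$. Call a node *old* if it is 1, 2 or a node of $\alpha$. Call the other nodes of $\beta$ *new*.

**Lemma 5.** *Fix the weights on $\alpha$ and the revealed data of the old nodes, and suppose that all old nodes have labels in $B$. Let $\varphi$ be a function of the labels of the old nodes, and let $v$ be the number of new nodes. Then*

$$
\mathbb E_{\rm new}\int\frac{\big(\bar{\mathbb E}_\alpha[\varphi w_\beta]\big)^2}{\bar{\mathbb E}_\alpha W_\beta}\ \prod_{e\in\beta}Q(dx_e)\ \le\ \zeta^{|\beta|}\,n^{-v}\,\bar{\mathbb E}_\alpha\varphi^2,
$$

*where $\mathbb E_{\rm new}$ averages over the revealed data of the new nodes.*

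*Proof.* Let $\tau$ denote the labels of the old nodes, and let $\beta^1,\beta^2,\dots$ be the connected components of $\beta$. Put $y_j=\bar{\mathbb E}[w_{\beta^j}\mid\tau]$ and $R_j=\bar{\mathbb E}[W_{\beta^j}\mid\tau]$. Note that $R_j\ge1+y_j$.

The components have disjoint node sets, and $W_\alpha$ is a function of $\tau$. By Cauchy–Schwarz,

$$
\frac{\big(\bar{\mathbb E}_\alpha[\varphi w_\beta]\big)^2}{\bar{\mathbb E}_\alpha W_\beta}=\frac{\big(\bar{\mathbb E}_\alpha[\varphi\prod_jy_j]\big)^2}{\bar{\mathbb E}_\alpha\prod_jR_j}\le\bar{\mathbb E}_\alpha\Big[\varphi^2\prod_j\frac{y_j^2}{1+y_j}\Big].
$$

The law of $\tau$ under $\bar{\mathbb E}_\alpha$ depends neither on the weights of $\beta$ nor on the new nodes. We may thus fix $\tau$ and integrate each component separately.

Suppose that $\beta^j$ has $m_j$ edges and $v_j$ new nodes. It contains an old node because $\alpha\cup\beta$ is rooted, and so $v_j\le m_j$. We have $y_j=0$ unless all its old nodes share one label $a\in B$, in which case

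$$
y_j=\prod_{e\in\beta^j}r(x_e)\prod_{i\text{ new in }\beta^j}\rho_i(a).
$$

Now use $y^2/(1+y)\le\min(y,y^2)\le y^{t_a}$. By (6) and (5), the component contributes at most

$$
\kappa_{t_a}^{m_j}\Big(\frac{M_{t_a}(a,B)}n\Big)^{v_j}\le\zeta^{m_j}n^{-v_j}.
$$

Multiplying over the components proves the lemma. ∎

### A.4 Proof of Theorem 1(i)

Fix a chain in (11). The factor of index $i$ depends only on the weights of $\alpha_{i+1}$ and on the revealed data of its nodes and of nodes 1 and 2.

The factor of index $0$ vanishes unless $z_1,z_2\in B$, and each $w_{\beta_i}$ forces every new node to share a label with an old node. So for $i\ge1$, the product of the factors of index less than $i$ vanishes unless all nodes that are old at step $i$ have labels in $B$.

We can therefore apply Lemma 5 to the factors one at a time, from the last to the first. If $\gamma$ has $m$ edges and $v$ nodes other than 1 and 2, the integrated expectation of the product is at most $\zeta^mn^{-v}V_B$.

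Here $v\le m\le D$. There are at most $n^v(9D^2/2)^m$ such edge sets, and at most $2^m$ values of $v$. Consequently,

$$
\mathbb E\Gamma\le V_B\sum_{m\ge1}\big(2\cdot D\cdot D\cdot\tfrac92D^2\cdot2\cdot\zeta\big)^m=V_B\sum_{m\ge1}(18D^4\zeta)^m\le36D^4\zeta\,V_B,
$$

provided that $36D^4\zeta\le1$. Otherwise the first claim is trivial.

Apply (10) to $F'=F-\bar{\mathbb E}\sigma_{12}$. This gives

$$
\bar{\mathbb E}(F-\sigma_{12})^2=\bar{\mathbb E}(F'-\xi)^2\ge\bar{\mathbb E}\xi^2-2\sqrt{\Gamma\,\bar{\mathbb E}F'^2}+\bar{\mathbb E}F'^2\ge\bar{\mathbb E}\xi^2-\Gamma .
$$

The event $\{z_1,z_2\in B\}$ is determined by the revealed data. Integrating over it proves the first claim.

For the second claim, let $\Sigma_{ab}=\mathbb E[\rho_1(a)\rho_1(b)]$ for $a,b\in B$. Then

$$
\mathrm{err}_B(0)=\sum_{a\in B}\pi_a^2,\qquad V_B=\sum_{a\in B}\pi_a^2-\sum_{a,b\in B}\Sigma_{ab}^2 .
$$

By (5), (6) and the assumption, $\Sigma_{aa}\le M_{t_a}(a,B)/n\le\zeta/(n\kappa_{t_a})\le\zeta\pi_a$. Hence $\Sigma_{ab}\le\zeta(\pi_a+\pi_b)/2$. Since $\sum_b\Sigma_{ab}=\pi_a$, we obtain $\sum_{a,b}\Sigma_{ab}^2\le\zeta\sum_a\pi_a^2$. ∎

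## B Possibility of efficient exact recovery

This appendix proves Theorem 1(ii). After a preliminary remark, we prove Lemma 1. We then show that ripe blocks are found and that a ripe block always exists.

### B.1 Preliminaries on the pools

Put $k_0=p(\log n)^2/\Delta^2$. The pools are independent of $(z,Y)$, and $L=o(\log n)$. By Chernoff's bound, the following two statements hold w.o.p.

- For every block and every filter $U$ with $k(U)\ge\Lambda$, each pool contains at least $k(U)/\Lambda$ of the nodes counted by $k(U)$.
- Every block with at least $\Lambda p/(2\Delta^2)$ nodes has at least $k_0$ nodes in each of $R$ and $R'$.

We condition on $(z,Y)$ and on pools with these properties. By the first property, the lists attached to filters have their stated types.

If a heavy block has $k$ nodes in $S$, then $k\ge\Lambda/\Delta$. Since $N\ge k$, we also have $k\ge\Lambda q/\Delta^2$. Thus $k\ge\Lambda p/(2\Delta^2)$, and the second property applies to every heavy block.

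### B.2 Proof of Lemma 1

**(i) Completing a set to a block.** Say that a node *votes for* a set $A$ if it has at least $(q+2\Delta/3)|A|$ neighbours in $A$.

Suppose that $|A|\ge k_0$ and that $A$ is independent of the edges being counted. By Bernstein's inequality, w.o.p. each count is within $\Delta|A|/20$ of its mean. On this event, a node votes for $A$ only if its block contains more than half of $A$. It does vote for $A$ if its block contains at least three quarters of $A$.

Let $A\subseteq S$ be chosen without using the edges that meet $R\cup R'$. We form three sets in turn:

- $A_1$, the nodes of $R$ that vote for $A$;
- $A_2$, the nodes of $R'$ that vote for $A_1$;
- $A_3$, the nodes of $[n]$ that vote for $A_2$.

We discard the attempt if $A$, $A_1$ or $A_2$ has fewer than $k_0$ nodes.

The first two votes use fresh edges. If the attempt is not discarded, then w.o.p. $A_1$ lies in a single block $C'$ and $A_2=C'\cap R'$. A union bound over the fixed sets $C'\cap R'$ then gives $A_3=C'$.

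So w.o.p. an attempt returns either nothing or a true block. It returns a heavy block $C$ whenever $|A|\ge k_0$ and $|A\cap C|\ge3|A|/4$.

**(ii) Finding a largest block.** Let $C$ maximise $k=|S\cap C|$, and suppose that $C$ is heavy. Put $\ell=\lceil\log n\rceil$. Assign each node of $S$ uniformly at random to one of $\ell^2$ groups, and within its group to one of the layers $0,\dots,\ell$. Let $\bar k=k/(\ell^2(\ell+1))$, which is at least of order $\ell^7$ and much larger than $k_0$.

By Chernoff's bound, w.o.p. each layer contains at least $(1-1/\ell)\bar k$ nodes of $C$ and at most $(1+1/\ell)\bar k$ nodes of every block. We condition on such an assignment.

Fix a group. Let $\mathbf X_j$ be the adjacency matrix between layer $j$ (rows) and layer $j-1$ (columns), with $q$ subtracted from each entry. Let $\mathbf y_0$ be the indicator of one node of $C$ in layer $0$, and set $\mathbf y_j=\mathbf X_j\mathbf y_{j-1}$.

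Put $\mu=\Delta\bar k$. The mean $\bar{\mathbf X}_j$ has entries $\Delta\,1(z_i=z_{i'})$. Its operator norm is at most $(1+1/\ell)\mu$, and its columns have squared norm at most $2\mu^2/\bar k$. Hence a product of $s$ consecutive mean matrices, with $1\le s\le\ell$, has columns of squared norm at most $15\mu^{2s}/\bar k$.

Given the past, the vector $\mathbf n_j=(\mathbf X_j-\bar{\mathbf X}_j)\mathbf y_{j-1}$ has independent centred coordinates. Their total variance is at most $\gamma\mu^2\|\mathbf y_{j-1}\|^2$, where heaviness gives

$$
\gamma=\frac{qN+2\mu}{\mu^2}=O(\ell^6/\Lambda)=O(\ell^{-4}).
$$

We have the orthogonal decomposition

$$
\mathbf y_j-\mathbb E\mathbf y_j=\mathbf n_j+\sum_{1\le i<j}\bar{\mathbf X}_j\cdots\bar{\mathbf X}_{i+1}\mathbf n_i .
$$

Write $s_j=\mu^{-2j}\,\mathbb E\|\mathbf y_j\|^2$ and $b_j=\mu^{-2j}\,\mathbb E\|\mathbf y_j-\mathbb E\mathbf y_j\|^2$. Then $s_0=1$, and for $j\ge1$,

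$$
s_j\le\frac{15}{\bar k}+b_j,\qquad b_j\le\gamma s_{j-1}+\frac{15\gamma}{\bar k}\sum_{1\le i<j}s_{i-1}.
$$

By induction, $s_j\le1$ for all $j$. It follows that $s_j\le16/\bar k+\gamma s_{j-1}$, and so $s_j\le32/\bar k+\gamma^j$. Therefore

$$
b_\ell\le\gamma^\ell+\frac{\gamma(32+15\ell)}{\bar k}=o(1/\bar k).
$$

The vector $\mathbb E\mathbf y_\ell$ is a positive multiple of the indicator of the nodes of $C$ in layer $\ell$. Its squared norm is at least $(1-1/\ell)^{2\ell}\mu^{2\ell}/\bar k$. Consider the coordinates of $\mathbf y_\ell$ that exceed half of this multiple. By Markov's inequality, with probability at least $1/2$ they differ from the nodes of $C$ in layer $\ell$ by $o(\bar k)$ nodes.

The procedure tries every group, every starting node and every superlevel set of $\mathbf y_\ell$, and passes each set to step (i). The groups use disjoint sets of edges, so all of them fail with probability at most $2^{-\ell^2}$. Thus w.o.p. $C$ is returned, and everything returned is a true block.

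**(iii) Finding all heavy blocks.** Among the returned blocks that are heavy, select the one with the most nodes in $S$, breaking ties by the smallest node index. Delete it from $S$ and repeat with the same $N$. Stop when no heavy block is returned.

When every selection is correct, the successive sets are determined by $z$, $N$ and the initial $S$. Applying (i) and (ii) to these at most $n$ sets proves the lemma. ∎

### B.3 Ripe blocks are found

An *ideal round* is a round of Algorithm 1 in which every call to Heavy is replaced by the correct answer.

**Lemma 6.** *Let $V$ be a union of blocks determined by $(z,Y)$, and let $C$ be ripe in $V$. Then w.o.p. an ideal round on $V$ returns $C$.*

*Proof.* Let $T_{\rm w}$ be the set of $t\in[1,2]$ at which some weak basic type has $\Psi_t\ge H$. Define $T_{\rm s}$ in the same way for strong types. These are closed sets that cover $[1,2]$.

If $2\in T_{\rm w}$ or $1\in T_{\rm s}$, then some basic type is decisive. It is not the seed type, whose mass is $\Delta<1$. Step 1 therefore returns $C$.

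Otherwise $1\in T_{\rm w}$ and $2\in T_{\rm s}$. By connectedness, the two sets share a point $t$. Take a weak and a strong basic type, both with $\Psi_t\ge H$, and run Euclid's procedure. Since $64\Lambda^2\le H^{1/2}$, equation (4) shows that every type with $l$ leaves satisfies

$$
\Psi_t\ge H^{(l+1)/2}\ge\max\big(H,\,e^{Jl/4}\big).
$$

As long as no type is decisive, each product has a weak factor with $\lambda\le1$ and a strong factor with $u'<\Lambda$. So $u''\le u$ and $\lambda''\le\lambda'$. All masses are therefore at most $n$ and all levels are at most $r$, which gives $\Psi_t\le np/q$.

Comparing the two bounds, every type formed has at most $L$ leaves. The number of leaves increases at each step, so the procedure stops at a decisive type.

Since $1\in T_{\rm w}$, some filter has $k(U)\ge\Lambda$, so every pool contains a node of $C$. Consider an evaluation of the Euclid tree in which all seeds lie in $C$.

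At each internal node, the two input lists are determined by edges among the pools of their own subtrees. The edges between the two lists are thus unused, and Lemma 2 applies. By induction up the tree, w.o.p. either some call to Heavy has already returned $C$, or the root holds a list of decisive type. In the second case the final call returns $C$. ∎

### B.4 A ripe block always exists

**Lemma 7.** *W.o.p. over $(z,Y)$, every non-empty union of blocks $V$ contains a block that is ripe in $V$.*

*Proof.* Let $k_{j,i}=\int_{U_{j,i}}\omega_{a_j}$, and note that $\int_{U_{j,i}}\omega_{B_j}\le2^ik_{j,i}$. Taking $t=1$ in (2) shows that $n\pi_a\ge\Lambda$ for all $a$, so $K\le n$. By Chernoff's bound, the following hold w.o.p.

- Every block $a$ has at least $n\pi_a/2$ nodes.
- Whenever $k_{j,i}\ge2\Lambda$, the filter $U_{j,i}$ selects at least $k_{j,i}/2$ nodes with label $a_j$ and at most $2^{i+1}k_{j,i}$ nodes with label in $B_j$.

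Given $V$, let $j$ be the first index such that block $a_j$ lies in $V$. All labels in $V$ then belong to $B_j$. Fix $t\in[1,2]$ and write $M=M_t(a_j,B_j)$, so that $\kappa_t(1+M)\ge e^J$.

*Case $1+M>\Lambda^2$.* The region where $\omega_{a_j}<\omega_{B_j}/n$ contributes at most $1$ to $M$. Splitting the rest into dyadic ranges gives

$$
M\le1+2\sum_i2^{-i(t-1)}k_{j,i}.
$$

The sum has $O(\log n)$ terms. Hence some $i$ satisfies $2^{-i(t-1)}k_{j,i}\ge2(1+M)/\Lambda\ge2\Lambda$. The corresponding basic type has $k\ge k_{j,i}/(2\Lambda)$ and $k/N\ge2^{-i}/(4\Lambda)$. Therefore

$$
\Psi_t\ge\frac{\kappa_t\,2^{-i(t-1)}k_{j,i}}{8\Lambda^2}\ge\frac{e^J}{4\Lambda^3}\ge H .
$$

*Case $1+M\le\Lambda^2$.* The seed type has $\Psi_t=\kappa_t\ge e^J/\Lambda^2\ge H$. If seeds are omitted, then $n\pi_{a_j}^2\ge1$ and we use the filter $\mathcal Y$ instead. It has $k\ge n\pi_{a_j}/(2\Lambda)$ and $N\le n$, so

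$$
\Psi_t\ge\frac{\kappa_tk^2}N\ge\frac{e^J}{4\Lambda^4}\ge H .
$$

Since $t$ was arbitrary, block $a_j$ is ripe in $V$. ∎

### B.5 Proof of Theorem 1(ii)

Let $V_0=[n]$, and obtain $V_{i+1}$ from $V_i$ by deleting all blocks that are ripe in $V_i$. This sequence is a function of $(z,Y)$. By Lemma 7, w.o.p. it reaches $\emptyset$ within $K\le n$ steps. By Lemma 6, w.o.p. the ideal round on $V_i$ outputs exactly the blocks of $V_i\setminus V_{i+1}$.

In these ideal rounds, each list depends only on $(z,Y)$, the pools, and the edges between distinct working pools. Lemma 1 therefore applies to every call to Heavy.

There are at most $n^{L+O(1)}=e^{o(\log^2n)}$ such calls, so w.o.p. the actual procedure answers all of them correctly. By induction on the calls, the actual run then coincides with the ideal one and outputs every block.

The running time is $n^{L+O(1)}$, with $L=O(1+(\log n)/J)$. The factor $n^L$ comes only from the enumeration of seeds, and it is absent when $\min_a\pi_a\ge n^{-1/2}$. ∎

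## C Proof of Theorem 2

Let $\psi(t)=\lim\log\kappa_t/\log n$. The functions involved are convex and the limit is continuous, so the convergence is uniform on $[1,2]$. Choose $\varepsilon>0$ with $J\ge\varepsilon\log n$ for large $n$, and put $\delta=\varepsilon/20$. We use $Q$ and $r(x)$ from Appendix A.

**(i) Each tangent of $\psi$ is realised by a binary network.** Fix $t_0\in(1,2)$ and put $\varrho=n^{\psi'(t_0)}$. Keep only the edges whose weight lies in

$$
A=\{x:\ \varrho n^{-\delta}\le r(x)\le\varrho n^{\delta}\}.
$$

This gives a binary network with $q'=Q(A)$ and $\Delta'=\int_Ar\,dQ$. It satisfies $\log(p'/q')=O(\log n)$.

Let $\nu$ be the probability measure $r^{t_0}Q/\kappa_{t_0}$. For a small fixed $s>0$, Markov's inequality and the differentiability of $\psi$ give

$$
\nu\big(r>\varrho n^\delta\big)\le\frac{\kappa_{t_0+s}}{\kappa_{t_0}\,(\varrho n^\delta)^s}\longrightarrow0 .
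$$

The lower tail is handled in the same way, using $t_0-s$. So $\nu(A)\ge1/2$ for large $n$, and $q'\ge\frac12\kappa_{t_0}(\varrho n^\delta)^{-t_0}$. For all $t\in[1,2]$, the binary network therefore has

$$
\kappa'_t=q'(\Delta'/q')^t\ \ge\ \tfrac12\,\kappa_{t_0}\,\varrho^{\,t-t_0}\,n^{-4\delta}. \tag{12}
$$

Since $\psi'$ is continuous, there is a finite set $\mathcal T\subset(1,2)$, independent of $n$, such that every tangent of $\psi$ is within $\delta$ on $[1,2]$ of the tangent at some point of $\mathcal T$.

**(ii) One tangent suffices for each block.** Order the blocks greedily as in Section 4.3, using the weighted criterion. The function

$$
\phi_j(t)=\frac{\log\big(1+M_t(a_j,B_j)\big)}{\log n}
$$

is convex and continuous, and $\psi+\phi_j\ge\varepsilon-o(1)$ uniformly in $j$. Let $t^*$ minimise $\psi+\phi_j$. The first-order optimality condition gives

$$
\psi(t^*)+\psi'(t^*)(t-t^*)+\phi_j(t)\ge\varepsilon-o(1)\qquad\text{for all }t\in[1,2].
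$$

Together with (12), this shows that for some $t_0\in\mathcal T$, the criterion (2) of the corresponding binary network satisfies

$$
J'(a_j,B_j)\ge\big(\varepsilon-5\delta-o(1)\big)\log n\ge\tfrac\varepsilon2\log n .
$$

**(iii) Conclusion.** Run Algorithm 1 with $J$ replaced by $(\varepsilon/2)\log n$, and with a constant $L$ large enough for all the binary networks indexed by $\mathcal T$. In each round, perform steps 1 and 2 on each of these networks. Call a block ripe if it is ripe for at least one of them.

The proof of Lemma 7 uses only the lower bound on $J(a_j,B_j)$, one index $j$ at a time, so by (ii) it still applies. Ripeness is still a function of $(z,Y)$ and $V$. Lemmas 1 and 6 apply to each network separately, and the argument of Section B.5 concludes after a union bound over $\mathcal T$. Since $L$ is bounded, the running time is polynomial. ∎
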